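# Exact Outage Thresholds for Sequence-based Anytime Control of Strongly Unstable Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence-based anytime control stores tentative inputs for use while the processor is absent. Its stability condition $\Omega<1$ combines the open-loop growth and the closed-loop contraction of one Lyapunov function. We ask which plants can meet this condition at all. For controllable linear plants whose eigenvalues have modulus at least $\sqrt2$, some Lyapunov function and policy, linear or not, meet it if and only if the buffer is empty less than a fraction $\delta_1$ of the time. Here $\delta_1$ is the least ratio of inputs to states over all quotients of the plant. The constant $\sqrt2$ cannot be lowered. For the same plants we also treat a processor that either refills a buffer of length $\Lambda$ or is absent, with only the frequency of absence bounded. The threshold over all deterministic causal algorithms is an analogous ratio $\delta_\Lambda$, generically $\min\{1,\Lambda p/n\}$ for $n$ states and $p$ inputs. Adding to the buffer contents attains it. Iterating a single policy attains it for one input, but can fail for two.

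## I. Introduction

A controller that shares its processor with other tasks is sometimes unable to compute an input. Quevedo and Gupta [2] proposed to use spare processor time to iterate a policy $\kappa$ on the plant model and to buffer the results. Quevedo, Ma and Gupta [1] analyzed this algorithm, called A$_1$, under Markovian availability. They proved stochastic stability when
$$\Omega=\alpha\,\mathbf E\{\rho^{\Delta-1}\}<1.$$
Here $\Delta$ is the time between two instants with an empty buffer. The constants $\alpha$ and $\rho$ bound the one-step change of a common function $V$ under zero input and under $\kappa$. Related sufficient conditions cover event triggering [3], several control laws [4] and fading channels [5].

In this note we ask when $V$ and $\kappa$ can be chosen so that $\Omega<1$. The two rates cannot be chosen separately, because a function that makes $\rho$ small tends to make $\alpha$ large. Section IV-A of [2] points out that a common $V$ is restrictive, and shows by example that a logarithmic $V$ can help. A full answer must therefore allow for functions of arbitrary shape and growth.

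The question turns out to be tied to a worst-case problem in which only the frequency of outages is known. Such constraints are standard for denial-of-service attacks. Sufficient stability conditions appear in [6], [7], and [7] also gives instability conditions for a fixed gain. Feng and Tesi [8] give sufficient conditions for an actuator with a buffer. Deadbeat arguments that wait for enough consecutive successes are used for observers in [9]. These works do not determine the best tolerance of a given plant with a given finite buffer.

For controllable linear plants with an invertible state matrix, we define rational numbers $\delta_\Lambda$ and prove the following.

1. If $1/\mathbf E\{\Delta\}<\delta_1$, a linear policy and a power of a quadratic form give $\Omega<1$. Otherwise no $V$ and $\kappa$ do, provided that all eigenvalues have modulus at least $\sqrt2$. No smaller constant works for all plants.
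2. Let the processor either refill the whole buffer or be absent. Then $\delta_\Lambda$ is the threshold outage frequency for reaching the origin in bounded time, over all deterministic causal algorithms. Under the eigenvalue condition, it is also the threshold for keeping the state bounded.
3. Algorithm A$_1$ attains $\delta_\Lambda$ for single-input plants. For a certain two-input plant it falls short, whatever the policy.

Sections II and III give the models and a modified algorithm. Section IV defines $\delta_\Lambda$ and develops the tools, and Section V proves the thresholds. Section VI compares them with what A$_1$ achieves, Section VII treats noise, and Section VIII gives examples. Section IX concludes.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The Euclidean norm is $|x|$, and $\|L\|=\sup_{x\in L}|x|$ for a set $L$. The column space of $B$ is $\operatorname{im}B$. The class $\mathscr K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A *window* is a finite set of consecutive time steps.

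## II. Control with Uncertain Processor Availability

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^p,\tag{1}$$
with a deterministic initial state. The following assumption holds throughout.

**Assumption 1.** $A$ is invertible and $(A,B)$ is controllable.

The buffer $b(k)$ has blocks $b_1(k),\dots,b_\Lambda(k)\in\mathbb R^p$, with $\Lambda\in\mathbb N$ and $b(-1)=0$. The plant input is $u(k)=b_1(k)$. At time $k$ the processor can compute $N(k)\in\{0,\dots,\Lambda\}$ blocks. A step with $N(k)=0$ is an *outage*. At such a step $b(k)=Sb(k-1)$, where $S(b_1,\dots,b_\Lambda)=(b_2,\dots,b_\Lambda,0)$.

When $N(k)\ge1$, Algorithm A$_1$ clears the buffer and fills its first $N(k)$ blocks by iterating $\kappa$ on the model, starting from $x(k)$. The number $\lambda(k)$ of computed blocks equals $N(k)$ if $N(k)\ge1$, and $\max\{\lambda(k-1)-1,0\}$ otherwise, with $\lambda(-1)=0$. As the model is exact, A$_1$ applies $\kappa(x(k))$ if $\lambda(k)\ge1$ and zero if $\lambda(k)=0$.

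### A. Markovian availability

In [1], $N$ is an irreducible aperiodic Markov chain with $N(0)=0$ and transition probabilities $q_{ij}$. Let $\pi$ be its stationary law and $\Delta$ the first return time of $\lambda$ to zero. By Kac's formula, $1/\mathbf E\{\Delta\}$ is the stationary probability of an empty buffer. Conditioning on the last nonzero value of $N$ gives
$$\frac1{\mathbf E\{\Delta\}}=\frac1{1-q_{00}}\sum_{l=1}^\Lambda\pi_l\,q_{l0}\,q_{00}^{\,l-1}.\tag{2}$$

**Definition 1.** A *design* consists of maps $V\colon\mathbb R^n\to[0,\infty)$ and $\kappa\colon\mathbb R^n\to\mathbb R^p$ and constants $\alpha\ge0$ and $\rho\in[0,1)$ such that, for some $\varphi_1,\varphi_2\in\mathscr K_\infty$ and all $x$,
$$\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\qquad V(Ax)\le\alpha V(x),\qquad V(Ax+B\kappa(x))\le\rho V(x).\tag{3}$$

These are the plant assumptions of [1]. Neither $V$ nor $\kappa$ has to be continuous. By [1, Section V], a design with $\Omega<1$ makes A$_1$ stochastically stable, meaning that $\sum_k\mathbf E\{\varphi(|x(k)|)\}<\infty$ for some $\varphi\in\mathscr K_\infty$.

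### B. Bounded outage frequency

For $\theta\in(0,1)$ and $c\ge0$, let $\mathcal D(\theta,c)$ be the set of sequences $N$ with values in $\{0,\Lambda\}$ that have at most $\theta\ell+c$ outages in every window of length $\ell$.

An *algorithm* is any deterministic rule that, when $N(k)=\Lambda$, chooses $b(k)$ as a function of $x(0)$ and $N(0),\dots,N(k)$. It may depend on $\theta$ and $c$.

**Definition 2.** An algorithm is *bounded* on $\mathcal D(\theta,c)$ if, for each $x(0)$, the supremum of $|x(k)|$ over all $k$ and all $N\in\mathcal D(\theta,c)$ is finite. It *settles* on $\mathcal D(\theta,c)$ if, for each $x(0)$, there is $k_0$ such that $x(k)=0$ for all $k\ge k_0$ and all $N\in\mathcal D(\theta,c)$.

An algorithm that settles is bounded, since there are only finitely many patterns of length $k_0$.

## III. An Additive Buffer Algorithm

Any algorithm can be written as $b(k)=Sb(k-1)+v(k)$, where $v(k)=0$ at outages. As in Artstein's reduction of input delays [10], we absorb the pending inputs into the state. Define
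$$z(k)=x(k)+\sum_{j=1}^{\Lambda-1}A^{-j}Bb_{j+1}(k-1),\qquad B_\Lambda=\begin{bmatrix}B&A^{-1}B&\cdots&A^{1-\Lambda}B\end{bmatrix}.\tag{4}$$

**Lemma III.1.** For every algorithm, $z(0)=x(0)$ and
$$z(k+1)=Az(k)+B_\Lambda v(k).\tag{5}$$
If the $\Lambda-1$ steps starting at $k$ are outages, then $x(k+\Lambda-1)=A^{\Lambda-1}z(k)$.

*Proof.* By (1) and (4), $z(k+1)=Ax(k)+B_\Lambda b(k)$ and $Az(k)=Ax(k)+B_\Lambda Sb(k-1)$. Subtraction gives (5). After $\Lambda-1$ outages the sum in (4) vanishes, so $x(k+\Lambda-1)=z(k+\Lambda-1)$. ∎

The buffered plant thus behaves like an unbuffered plant with input matrix $B_\Lambda$. This suggests the following rule, which depends on a gain $K\in\mathbb R^{\Lambda p\times n}$.

**Algorithm A$_+$.** Whenever $N(k)=\Lambda$, evaluate (4) and set $b(k)=Sb(k-1)+Kz(k)$.

With the matrices $A^{-j}B$ stored in advance, one update takes $O(\Lambda np)$ operations.

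## IV. Input Density and Analysis

### A. Defining the input density

An $A$-invariant subspace $U\ne\mathbb R^n$ defines a quotient plant on $\mathbb R^n/U$. Its order and the dimension of its $\Lambda$-step reachable subspace are
$$n_U=n-\dim U,\qquad m_U(\Lambda)=\dim\big(U+\operatorname{im}[B\ \ AB\ \cdots\ A^{\Lambda-1}B]\big)-\dim U.$$
The *input density* is
$$\delta_\Lambda=\delta_\Lambda(A,B)=\min_U\frac{m_U(\Lambda)}{n_U}\in(0,1].\tag{6}$$
Since $A$ acts invertibly on every quotient,
$$\delta_\Lambda(A,B)=\delta_1(A,B_\Lambda).\tag{7}$$

**Example IV.1.** If $p=1$, every quotient is a controllable single-input plant. Hence $m_U(\Lambda)=\min\{\Lambda,n_U\}$ and $\delta_\Lambda=\min\{1,\Lambda/n\}$.

If $A$ has distinct eigenvalues, then $\delta_\Lambda=\min\{1,\Lambda p/n\}$ for almost every $B$. Indeed, there are only finitely many quotients. In complex modal coordinates of one of them, assigning up to $\Lambda$ modes to each input produces Vandermonde blocks of total rank $\min\{\Lambda p,n_U\}$. Some minor of that size is therefore a nonzero polynomial in $B$. □

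Call a pair *balanced* if $U=\{0\}$ attains $\delta_1$. The quotient by any subspace attaining $\delta_1$ is balanced and has the same $\delta_1$. Its eigenvalues are among those of $A$. For a balanced pair, $\operatorname{rank}B=\delta_1n$ and $m_U(1)\ge\delta_1n_U$. Subtracting gives
$$\dim(U\cap\operatorname{im}B)\le\delta_1\dim U\quad\text{for every invariant }U.\tag{8}$$

### B. Nested subspaces

The next lemma, proved in Appendix A, supplies both the controllers and the outage patterns that defeat them. Its hypothesis is a slope condition of the kind used for quiver representations [11].

**Lemma IV.1.** Let $T\in\mathbb R^{n\times n}$ be invertible, let $Y\subseteq\mathbb R^n$ be a subspace, and let $g,h\in\mathbb N$. Suppose that
$$\frac{\dim(Y+U)-\dim U}{n-\dim U}>\frac h{g+h}\quad\text{for every $T$-invariant }U\neq\mathbb R^n.\tag{9}$$
Then there are subspaces $G_j$, $j\in\mathbb Z$, nondecreasing in $j$, equal to $\{0\}$ for $j<0$ and to $\mathbb R^n$ for large $j$, such that
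$$G_j=T\big((G_{j+g}\cap Y)+G_{j-h}\big),\qquad j\ge0.\tag{10}$$

**Lemma IV.2.** Let $a,t\in\mathbb N$ satisfy $t/(a+t)<\delta_1$. There are a gain $K$, a basis $e_1,\dots,e_n$ and levels $\sigma_i\in\mathbb N_0$ such that the subspaces $F_\sigma=\operatorname{span}\{e_i:\sigma_i\le\sigma\}$ satisfy
$$AF_\sigma\subseteq F_{\sigma+a},\qquad(A+BK)F_\sigma\subseteq F_{\sigma-t},\qquad\sigma\in\mathbb Z.\tag{11}$$

*Proof.* Apply Lemma IV.1 with $T=A^{-1}$, $Y=\operatorname{im}B$, $g=a$ and $h=t$, and call the resulting subspaces $F_\sigma$. By (10),
$$AF_\sigma=(F_{\sigma+a}\cap\operatorname{im}B)+F_{\sigma-t},\qquad\sigma\ge0.$$
This gives the first inclusion. Take a basis adapted to the $F_\sigma$, and choose each $Ke_i$ so that $Ae_i+BKe_i\in F_{\sigma_i-t}$. ∎

**Lemma IV.3.** Let $(A,B)$ be balanced, and let $a,t\in\mathbb N$ satisfy $(t-1)/(a+t)>\delta_1$. There are $J\in\mathbb N_0$, $C>1$ and seminorms $\nu_j$, with $\nu_j=0$ for $j<0$ and $\nu_j=|\cdot|$ for $j\ge J$, such that
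$$\nu_j(x)\le C\max\big\{\nu_{j+t-1}(Ax+Bu),\ \nu_{j-a-1}(Ax)\big\}\tag{12}$$
for all $x$, all $u$ and $0\le j\le J$.

*Proof.* Take $T=A^T$, $Y=(\operatorname{im}B)^\perp$, $g=t-1$ and $h=a+1$. The proper $T$-invariant subspaces are the spaces $U^\perp$ with $U\ne\{0\}$ invariant under $A$. By (8), the left side of (9) for $U^\perp$ equals
$$1-\frac{\dim(U\cap\operatorname{im}B)}{\dim U}\ge1-\delta_1>\frac{a+1}{a+t}.$$
So Lemma IV.1 applies. Choose $J$ with $G_J=\mathbb R^n$, and let $\nu_j(x)$ be the length of the orthogonal projection of $x$ onto $G_j$.

By (10), each $\xi\in G_j$ equals $A^T(\eta+\zeta)$ with $\eta\in G_{j+t-1}$, $\eta^TB=0$ and $\zeta\in G_{j-a-1}$. Hence
$$\xi^Tx=\eta^T(Ax+Bu)+\zeta^TAx.$$
Applying this identity to orthonormal bases of $G_0,\dots,G_J$ gives (12). ∎

### C. Nested bounded sets

The constant in (12) is not explicit, so (12) alone does not show that the state grows. To prove growth under an explicit condition, define
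$$r(\delta)=\big(\omega^\omega(1-\omega)^{1-\omega}\big)^{-1/2},\qquad\omega=\min\{\delta,1/2\}.\tag{13}$$
This function is nondecreasing, satisfies $1<r(\delta)\le\sqrt2$, and tends to $1$ as $\delta\to0$. For instance, $r(1/5)<1.29$ and $r(1/10)<1.18$.

A *ladder* of height $M$ with steps $(a,t)$ is a family of bounded sets $L_0\subseteq\dots\subseteq L_M$ such that $L_0$ spans $\mathbb R^n$ and
$$AL_\sigma\subseteq L_{\sigma+a},\qquad AL_\sigma\subseteq L_{\sigma-t}+\operatorname{im}B.\tag{14}$$
Each inclusion is required whenever its two indices lie in $\{0,\dots,M\}$.

**Lemma IV.4.** Suppose that every eigenvalue of $A$ has modulus at least $r(\delta_1)$, and let $a,t\in\mathbb N$ satisfy $(t-1)/(a+t)>\delta_1$. Then, for some $M$, there is no ladder of height $M$ with steps $(a,t)$.

*Proof.* The proof is given in Appendix B. ∎

## V. Stability Analysis

### A. Markovian availability

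**Theorem V.1.** Let Assumption 1 hold, and let $N$ be as in Section II-A.

(a) If $1/\mathbf E\{\Delta\}<\delta_1$, there is a design with $\Omega<1$ in which $\kappa$ is linear and $V$ is a power of a positive definite quadratic form.

(b) If $1/\mathbf E\{\Delta\}\ge\delta_1$ and every eigenvalue of $A$ has modulus at least $r(\delta_1)$, then every design has $\Omega\ge1$.

*Proof.* (a) Choose $a,t\in\mathbb N$ with $1/\mathbf E\{\Delta\}<t/(a+t)<\delta_1$, and use the gain and basis of Lemma IV.2. For $\gamma\ge1$ put
$$\Big\|\sum_ix_ie_i\Big\|_\gamma^2=\sum_i\gamma^{2\sigma_i}x_i^2.$$
In this basis, entry $(j,i)$ of $A$ vanishes unless $\sigma_j-\sigma_i\le a$. The same entry of $A+BK$ vanishes unless $\sigma_j-\sigma_i\le-t$. The induced norms of the two matrices are therefore at most $\alpha_0=C_0\gamma^a$ and $\rho_0=C_0\gamma^{-t}$, with $C_0$ independent of $\gamma$.

Since $a<t(\mathbf E\{\Delta\}-1)$, a large $\gamma$ gives $\rho_0<1$ and $\alpha_0\rho_0^{\mathbf E\{\Delta\}-1}<1$. For $s>0$, the design with $V(x)=\|x\|_\gamma^s$ and $\kappa(x)=Kx$ has
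$$\Omega=\mathbf E\big\{(\alpha_0\rho_0^{\Delta-1})^s\big\}.$$
As $\Delta$ has an exponential tail, this expression is differentiable at $s=0$. Its value there is one and its derivative is negative, so $\Omega<1$ for small $s>0$.

(b) Suppose that some design has $\Omega<1$. Increasing $\rho$ slightly, we may assume $\rho>0$. Also $\alpha>1$, since otherwise the unstable matrix $A$ would map the bounded neighborhood $\{V\le1\}$ of the origin into itself. Jensen's inequality gives $\alpha\rho^{\mathbf E\{\Delta\}-1}\le\Omega<1$, so
$$\frac{\log(1/\rho)}{\log\alpha+\log(1/\rho)}>\frac1{\mathbf E\{\Delta\}}\ge\delta_1.$$
For large $q$, the integers $a=\lceil q\log\alpha\rceil$ and $t=\lfloor q\log(1/\rho)\rfloor$ thus satisfy $(t-1)/(a+t)>\delta_1$. By (3), the sets $L_\sigma=\{x:V(x)\le e^{\sigma/q}\}$ form ladders of every height with steps $(a,t)$. This contradicts Lemma IV.4. ∎

Once the eigenvalue condition holds, the answer depends on the chain only through (2), and on the plant only through the ranks in (6). Multiplying $A$ by a large scalar does not change it.

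### B. Bounded outage frequency

**Theorem V.2.** Let Assumption 1 hold, and let $\Lambda\in\mathbb N$ and $\theta\in(0,1)$.

(a) If $\theta<\delta_\Lambda$, there is a gain $K$ with which A$_+$ settles on $\mathcal D(\theta,c)$ for every $c$.

(b) If $\theta>\delta_\Lambda$, there is $c$ such that no algorithm settles on $\mathcal D(\theta,c)$.

(c) If $\theta>\delta_\Lambda$ and every eigenvalue of $A$ has modulus at least $r(\delta_\Lambda)$, there is $c$ such that no algorithm is bounded on $\mathcal D(\theta,c)$.

*Proof.* By (7), the lemmas of Section IV apply to $(A,B_\Lambda)$ with $\delta_\Lambda$ in place of $\delta_1$.

(a) Choose $a,t$ with $\theta<t/(a+t)<\delta_\Lambda$, and take $K$ from Lemma IV.2. Consider a window of length $\ell$ with $I$ outages. By (11), the transition matrix of (5) over this window maps $\mathbb R^n$ into $F_\sigma$, where
$$\sigma=\max_i\sigma_i+(a+t)I-t\ell\le\max_i\sigma_i+(a+t)c-\big(t-(a+t)\theta\big)\ell.$$
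There is $\ell_0$ such that this is negative for all $\ell\ge\ell_0$, and the transition matrix is then zero. Hence $z(k)=0$ and $v(k)=0$ for $k\ge\ell_0$. After $\Lambda$ further steps the buffer is zero and $x(k)=z(k)=0$.

For (b) and (c), choose $a,t$ with
$$\delta_\Lambda<\frac{t-1}{a+t}<\frac t{a+t}\le\theta.$$
Suppose that a finite pattern $N(0),\dots,N(k-1)$ obeys the window bound with constant $c'$. Continue it with $\Lambda-1$ outages, and with none thereafter. The resulting sequence lies in $\mathcal D(\theta,c'+\Lambda)$, and Lemma III.1 gives
$$x(k+\Lambda-1)=A^{\Lambda-1}z(k).\tag{15}$$

(b) Take the quotient of $(A,B_\Lambda)$ by a subspace attaining $\delta_1(A,B_\Lambda)$, and apply Lemma IV.3 to it. Denote its state by $\bar z$ and its state matrix by $\bar A$. Choose $x(0)$ with $\bar z(0)\ne0$, and start a counter at $j=J$.

Suppose that $\nu_j(\bar z(k))>0$. If $\nu_{j-a-1}(\bar A\bar z(k))>0$, set $N(k)=0$ and replace $j$ by $j-a-1$, which is then nonnegative. Otherwise set $N(k)=\Lambda$ and replace $j$ by $\min\{j+t-1,J\}$. In the second case (12) applies to whatever $v(k)$ the algorithm chooses. In both cases, $\nu_j(\bar z(k+1))>0$ for the new $j$. Thus $z(k)\ne0$ for all $k$.

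The counter stays in $\{0,\dots,J\}$, so every window satisfies $(a+1)I-(t-1)(\ell-I)\le J$. This implies $I\le\theta\ell+J$. By (15), the algorithm does not settle on $\mathcal D(\theta,J+\Lambda)$.

(c) Take $M$ from Lemma IV.4, and suppose that some algorithm is bounded on $\mathcal D(\theta,M+\Lambda)$. Assign a level to each finite pattern as follows. The level starts at $0$, increases by $a$ at an outage, and changes from $\sigma$ to $\max\{\sigma-t,0\}$ otherwise. If it never exceeds $M$, every window satisfies $aI-t(\ell-I)\le M$, and hence $I\le\theta\ell+M$.

Let $x(0)$ range over a basis of $\mathbb R^n$. Let $L_\sigma$ be the set of values of $z$ reached by patterns whose level never exceeds $M$ and ends at or below $\sigma$. The empty pattern shows that $L_0$ contains the basis. By (15), the sets are bounded. Extending a pattern by one step gives (14) for $(A,B_\Lambda)$. This is a ladder of height $M$, a contradiction. ∎

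Parts (b) and (c) remain valid if $N(k)$ may also take values between $0$ and $\Lambda$, since this only enlarges the set of sequences.

## VI. Relationship to Algorithm A$_1$

### A. One input

**Corollary VI.1.** Let $p=1$, and let $\kappa(x)=Kx$ with $(A+BK)^n=0$. If $\theta<\delta_\Lambda=\min\{1,\Lambda/n\}$, then A$_1$ settles on $\mathcal D(\theta,c)$ for every $c$. It therefore attains the threshold of Theorem V.2.

*Proof.* The state vanishes after $n$ consecutive steps with $\lambda\ge1$. If $\Lambda\ge n$, any step with $N=\Lambda$ starts such a run. One occurs within bounded time because $\theta<1$.

Let $\Lambda<n$, and suppose that the first $\ell$ steps contain no such run. Each completed run with $\lambda\ge1$, together with the step that ends it, has length at most $n$ and ends in $\Lambda$ outages. Every other step with $\lambda=0$ is also an outage. Hence $(\Lambda/n)(\ell-n)\le\theta\ell+c$, which bounds $\ell$. ∎

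### B. Two inputs

With several inputs, waiting for a deadbeat run is not optimal. For a generic plant with $n=3$, $p=2$ and $\Lambda=1$, that argument needs two consecutive controlled steps and covers $\theta<1/2$. Theorem V.2 covers $\theta<2/3$.

For $\Lambda\ge2$ there is a further effect. Block $b_2$ reaches the plant only if the next step is an outage, so it can be planned for that event. Algorithm A$_1$ instead stores the value that it would apply in either case. The next example shows that this can lower the threshold.

**Example VI.1.** Let $\Lambda=2$ and
$$Ax+Bu=2\,(x_2,\ x_3,\ x_4+x_5,\ x_5,\ x_1)^T+(0,\ 0,\ u_1,\ 0,\ u_2)^T.$$
Assumption 1 holds, and $\operatorname{im}[B\ \ AB]$ is the hyperplane $x_1=0$. Put $A_*=A/2$. The first coordinates of $x,A_*x,\dots,A_*^4x$ are $x_1$, $x_2$, $x_3$, $x_4+x_5$ and $x_5+x_1$. The hyperplane therefore contains no nonzero invariant subspace, and $\delta_2=4/5$. Thus A$_+$ can be made to settle for any $\theta<4/5$.

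Now run A$_1$ with an arbitrary policy $\kappa$, starting from a state $x$. Let $2^j\chi^j$ be the state after $j$ controlled steps, and let $\chi^j_i$ denote coordinate $i$ of $\chi^j$. Consider four availability patterns.

| Values of $N$ | Final state | Its third coordinate |
|---|---|---|
| $2$ | $2\chi^1$ | $y_1=2\chi^1_3$ |
| $2,0,0,0$ | $16A_*^2\chi^2$ | $y_2=16(\chi^2_5+\chi^2_1)$ |
| $2,2,0,0$ | $16A_*\chi^3$ | $y_3=16(\chi^3_4+\chi^3_5)$ |
| $2,2,0,0,0$ | $32A_*^2\chi^3$ | $y_4=32(\chi^3_5+\chi^3_1)$ |

Whatever the inputs, $\chi^2_1=x_3$, $\chi^3_4=\chi^2_5$ and $\chi^3_1=\chi^1_3$. Consequently
$$x_3=-\frac{y_1}2+\frac{y_2}{16}-\frac{y_3}{16}+\frac{y_4}{32}.$$
One of the four patterns therefore multiplies $|x_3|$ by at least $32/21$. Each pattern begins by overwriting the buffer, so the choice can be repeated indefinitely. In each pattern at most three quarters of the steps are outages, and the concatenation lies in $\mathcal D(3/4,6)$.

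Hence, for every policy and every initial state with $x_3\ne0$, some sequence in $\mathcal D(3/4,6)$ makes the state unbounded under A$_1$. □

## VII. Robustness to Process Noise

Suppose that a disturbance $w(k)$ is added to the right side of (1).

**Corollary VII.1.** Let $\theta<\delta_\Lambda$, and use A$_+$ with the gain constructed for Theorem V.2(a). For every $c$ there is $C_1$ such that, for all $N\in\mathcal D(\theta,c)$,
$$\sup_k|x(k)|\le C_1\Big(|x(0)|+\sup_k|w(k)|\Big).$$

*Proof.* The term $w(k)$ is added to the right side of (5). The transition matrices of (5) vanish over windows of length at least $\ell_0$, and take finitely many values over shorter ones. This gives a bound of the stated form for $z$. Since $b(k)=\sum_{j=0}^{\Lambda-1}S^jv(k-j)$, with $v=0$ at negative times, such a bound also holds for $b$. It follows for $x$ from (4). ∎

## VIII. Case Studies

**Example VIII.1.** Take $\Lambda=2$ and $q_{ij}=1/3$, a model examined in [1, Section VI]. Formula (2) gives $1/\mathbf E\{\Delta\}=2/9$. By Theorem V.1, every single-input plant of order at most four that satisfies Assumption 1 has a design with $\Omega<1$. No such plant of order five or more has one if all its eigenvalues have modulus at least $1.29$.

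This is a limit of the condition $\Omega<1$, and the loop itself can still be stable. With a deadbeat gain, the state vanishes at a random time $\tau$ that has an exponential tail. Before that time it grows at most geometrically, so $\mathbf E\{|x(k)|^s\}\le C_2^{sk}|x(0)|^s\,\mathbf{Pr}\{\tau>k\}$ for some $C_2$. This is summable for small $s>0$. Thus A$_1$ is stochastically stable, although no design can certify it. □

**Example VIII.2 (the constant $\sqrt2$ is sharp).** Fix a small $\rho>0$, put $\alpha=(1-\rho)/\rho$, and let
$$A_0=\begin{bmatrix}\rho&\rho\\ \alpha-\rho&\rho-\alpha\end{bmatrix},\qquad\det A_0=-2(1-\rho-\rho^2).$$
The eigenvalues of $A_0$ are real and distinct. Let $P$ exchange the two vectors of an eigenbasis, and choose $\varepsilon>0$ so that the induced $\ell^1$ norm of $\varepsilon P$ is at most $\rho$. For $p\ge2$, consider the plant with blocks $x_1,\dots,x_p\in\mathbb R^2$ and
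$$x_1(k+1)=\varepsilon Px_p(k)+\begin{bmatrix}0\\u_1(k)\end{bmatrix},\qquad x_i(k+1)=A_0x_{i-1}(k)+\begin{bmatrix}0\\u_i(k)\end{bmatrix},\quad i\ge2.$$

The matrix $A$ is invertible. A left eigenvector with eigenvalue $\zeta\neq0$ that annihilates $B$ has blocks $(c_i,0)$ satisfying $(\rho c_{i+1},\rho c_{i+1})=\zeta(c_i,0)$ for $i<p$. All $c_i$ then vanish, so the plant is controllable. Taking $U=\{0\}$ in (6) gives $\delta_1\le1/2$.

The matrix $A^p$ is block diagonal, with blocks similar to $\varepsilon PA_0^{p-1}$. This product has trace zero, so its two eigenvalues have equal modulus. Every eigenvalue of $A$ therefore has modulus
$$\varepsilon^{1/p}\,|\det A_0|^{(p-1)/(2p)}.$$
This is arbitrarily close to $\sqrt2$ if $\rho$ is taken small and then $p$ large.

Let $V$ be the $\ell^1$ norm, and let $\kappa$ cancel the second coordinate of each block of $Ax$. Then (3) holds with $\alpha\rho=1-\rho<1$. For any chain with $\mathbf E\{\Delta\}=2$, a small power of $V$ gives $\Omega<1$, as in the proof of Theorem V.1(a). Yet $1/\mathbf E\{\Delta\}\ge\delta_1$.

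Moreover, $\alpha^\theta\rho^{1-\theta}<1$ for some $\theta>1/2$. With $\Lambda=1$, the same policy is then bounded on $\mathcal D(\theta,c)$ for every $c$. Hence the eigenvalue bounds in Theorems V.1(b) and V.2(c) cannot be replaced by any constant below $\sqrt2$. □

## IX. Conclusions

For controllable linear plants with all eigenvalues of modulus at least $\sqrt2$, the input density decides whether the condition of [1] can be met. It also gives the worst-case outage threshold for a buffer that is refilled whenever the processor is present. Additive updates attain this threshold, while iterating one policy need not.

For more weakly unstable plants, the sufficient conditions and the threshold for settling remain valid. Example VIII.2 shows that the other two thresholds can then be larger, and we have not determined them. The boundary case $\theta=\delta_\Lambda$ of Theorem V.2 is also left open.

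## Appendix A: Proof of Lemma IV.1

Let $H=(H_j)$ be a nondecreasing family of subspaces with $H_j=\{0\}$ for $j<0$. Define another such family $\Phi H$ by
$$(\Phi H)_j=T\big((H_{j+g}\cap Y)+H_{j-h}\big),\qquad j\ge0.$$
Start from $G^0_j=\mathbb R^n$ for $j\ge0$, and put $G^{i+1}=\Phi G^i$. The map $\Phi$ preserves inclusions, so $G^i_j$ is nonincreasing in $i$. By induction, $G^i_j=\mathbb R^n$ for $j\ge ih$.

For each $j$, the spaces $G^i_j$ eventually equal some $G_j$, and the family $G$ satisfies (10). For large $j$, the spaces $G_j$ equal a fixed subspace $U$, and (10) gives $U=TU$. It remains to show that $U=\mathbb R^n$.

Suppose that $H_j$ equals a $T$-invariant subspace $Z$ for large $j$. The same is then true of $\Phi H$. Put
$$D(H)=\sum_{j\ge0}(\dim Z-\dim H_j),\qquad y_j=\dim(H_j\cap Y),\qquad y=\dim(Z\cap Y).$$
Since $H_{j-h}\subseteq H_{j+g}$, we have $\dim(\Phi H)_j=y_{j+g}+\dim H_{j-h}-y_{j-h}$. Equivalently,
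$$\dim Z-\dim(\Phi H)_j=(y-y_{j+g})+(\dim Z-\dim H_{j-h})-(y-y_{j-h}).$$
Summing over $j\ge0$ yields
$$D(\Phi H)-D(H)=h\dim Z-(g+h)\,y+\sum_{j=0}^{g-1}y_j.\tag{16}$$

For $H=G^i$ we have $Z=\mathbb R^n$, and the left side of (16) is nonnegative. For $H=G$ we have $Z=U$, and the left side is zero. When $i$ is large, the last sum is the same in both cases. Subtraction gives
$$h(n-\dim U)\ge(g+h)\big(\dim Y-\dim(U\cap Y)\big).$$
Since $\dim Y-\dim(U\cap Y)=\dim(Y+U)-\dim U$, condition (9) forces $U=\mathbb R^n$. ∎

## Appendix B: Proof of Lemma IV.4

The image of a ladder in a quotient is a ladder, so we may assume that $(A,B)$ is balanced. Suppose that ladders of every height $M$ exist. We bound their growth, extract a single limiting set, and show that this set cannot exist.

*Step 1: Ladders grow at most exponentially.* With the seminorms of Lemma IV.3, define
$$R(\ell)=\max_{0\le j\le J}\ \sup_{x\in L_{\ell-j}}\nu_j(x),\qquad J\le\ell\le M.$$
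This function is nondecreasing, and
$$0<\|L_{\ell-J}\|\le R(\ell)\le\|L_\ell\|.\tag{17}$$

Let $J+t\le\ell\le M-a$ and $x\in L_{\ell-j}$. By (14), some $u$ gives
$$Ax+Bu\in L_{\ell-j-t}\subseteq L_{\ell-1-j'},\qquad j'=\min\{j+t-1,J\}.$$
As $\nu_{j+t-1}=\nu_{j'}$, the first term of the maximum in (12) is at most $R(\ell-1)$. The second term vanishes if $j\le a$. Otherwise it is also at most $R(\ell-1)$, because $Ax\in L_{\ell-1-(j-a-1)}$. Hence
$$R(\ell)\le CR(\ell-1),\qquad J+t\le\ell\le M-a,\tag{18}$$
with $C$ independent of the ladder.

*Step 2: A self-similar limit.* We rescale at a point where $\log R$ lies almost below a tangent line, as in the method of Pólya peaks [12]. For large $M$, put $\ell_*=\lfloor M/2\rfloor$ and $\epsilon=M^{-1/2}$. Let $\ell_M$ maximize
$$\log R(\ell)-\epsilon(\ell-\ell_*)^2$$
over the range in (18). Comparison with $\ell=\ell_*$, using monotonicity and (18), gives $0\le\ell_M-\ell_*\le\epsilon^{-1}\log C$. Thus $\mu_M=2\epsilon(\ell_M-\ell_*)$ lies in $[0,2\log C]$. Pass to a subsequence along which $\mu_M\to\mu\ge0$.

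Fix $\sigma\in\mathbb Z$. For large $M$, the index $\ell_M+\sigma$ lies in the range of (18), and maximality gives
$$R(\ell_M+\sigma)\le R(\ell_M)\,e^{\mu_M\sigma+\epsilon\sigma^2}.\tag{19}$$
Let $L^\infty_\sigma$ be the set of subsequential limits of points $x_M\in L_{\ell_M+\sigma}/R(\ell_M)$, where $x_M$ is taken from the ladder of height $M$. By (17) and (19), such sequences are bounded, and $\|L^\infty_\sigma\|\le e^{\mu(\sigma+J)}$. By the last inequality in (17), $L^\infty_0$ contains a nonzero point.

Both inclusions in (14) pass to the limit for every $\sigma\in\mathbb Z$. For the second one, take a further subsequence along which the bounded successor points converge. The set $L=\bigcup_{\sigma}e^{-\mu\sigma}L^\infty_\sigma$ is therefore bounded, contains a nonzero point, and satisfies
$$AL\subseteq e^{\mu a}L,\qquad AL\subseteq e^{-\mu t}L+\operatorname{im}B.\tag{20}$$

*Step 3: A determinant inequality.* We maximize the determinant of a moment matrix, as in optimal design [13]. Bounding worst-case growth through second moments is familiar from the joint spectral radius [14].

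By (20), $U=\operatorname{span}L$ is invariant. Put $d=\dim U\ge1$ and $m=\dim(U\cap\operatorname{im}B)$, so that $m\le\delta_1d$ by (8). Use coordinates on $U$ whose last $m$ basis vectors span $U\cap\operatorname{im}B$, and let $\tilde A$ be the restriction of $A$ to $U$.

For $x\in L$, the point $x'=e^{-\mu a}\tilde Ax$ lies in $L$. There is also $x''\in L$ with $\tilde Ax-e^{-\mu t}x''\in U\cap\operatorname{im}B$. The first $d-m$ coordinates of $x''$ are then those of $e^{\mu t}\tilde Ax$.

Let $\mathcal M$ be the set of finite convex combinations $X=\sum_iw_ix_ix_i^T$ with $x_i\in L$. Since $L$ is bounded and spans $U$, the supremum of $\det X$ over $\mathcal M$ is finite and positive. For a positive definite $X\in\mathcal M$, set $\omega=\min\{\delta_1,1/2\}$, $W=\tilde AX\tilde A^T$ and
$$X^+=\sum_iw_i\big(\omega\,x_i'x_i'^T+(1-\omega)\,x_i''x_i''^T\big)\in\mathcal M.$$
With the subscript $11$ denoting the leading block of size $d-m$,
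$$X^+\succeq\omega e^{-2\mu a}W,\qquad X^+_{11}\succeq(1-\omega)e^{2\mu t}W_{11}.$$
The determinant of $X^+$ is $\det X^+_{11}$ times the determinant of the Schur complement of $X^+_{11}$. Schur complements are monotone on positive definite matrices. Therefore
$$\det X^+\ge\big((1-\omega)e^{2\mu t}\big)^{d-m}\big(\omega e^{-2\mu a}\big)^m(\det\tilde A)^2\det X.$$
Taking the supremum over $X$ gives
$$1\ge(\det\tilde A)^2\,\omega^m(1-\omega)^{d-m}\,e^{2\mu(td-(a+t)m)}.\tag{21}$$

We have $\omega^m(1-\omega)^{d-m}\ge r(\delta_1)^{-2d}$. This is an equality if $\omega=1/2$. Otherwise it follows from $m\le\omega d$ and $\omega<1-\omega$. The eigenvalue hypothesis gives $(\det\tilde A)^2\ge r(\delta_1)^{2d}$. Finally, $td-(a+t)m>0$, because $m/d\le\delta_1<t/(a+t)$. Thus (21) forces $\mu=0$.

By (20), the bounded set $L$ then satisfies $AL\subseteq L$. But $L$ contains a nonzero point, and every eigenvalue of $A$ has modulus greater than one. This is a contradiction. ∎
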